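\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\out}{\mathbf 1_{\mathrm{out}}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Blow-up and the breakdown of hierarchical learning]{Blow-up and the breakdown of hierarchical learning in two-layer neural networks}
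\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinitely wide two-layer network trained by gradient flow on a single-index model, with the second layer faster than the first by a factor $1/\eps$. Berthier, Montanari and Zhou conjectured that the Hermite component of degree $\ell\ge2$ of the link function is learned at a time $c_\ell\eps^{1/(2\ell)}$. Gerbelot and Mourrat proved the predictions for degrees $0$ and $1$, and derived a constrained flow for the onset of degree $2$. We prove that this flow blows up in finite time, and that its blow-up time gives a sharp threshold $c_*\eps^{1/4}$ for the full dynamics: the risk is asymptotically constant on this timescale before the threshold, and has dropped by an amount of order one just after it. This holds for generic link functions and a class of initial laws that contains the uniform ones. We then show that the conjectured scenario is false in general, even when no Hermite coefficient vanishes. For symmetric Beta initializations with a large parameter, all components of degree at least two grow together at time $c_*\eps^{1/4}$. If moreover the link function equals the activation, the whole target is learned at that time.
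\end{abstract}

\maketitle

\section{Introduction}
The training loss of a neural network often decreases through plateaus and sudden drops. Single-index models are among the simplest problems where this can be studied while the features are being learned. In the mean-field limit \cite{CB,MMN} and in high dimension, each neuron is described by two numbers, its outer weight and its overlap with the hidden direction. The neurons still interact through the residual, and the joint evolution of the two layers is only partly understood.

Berthier, Montanari and Zhou \cite{BMZ} studied this evolution when the second layer is faster than the first by a factor $1/\eps$. Using matched asymptotic expansions and simplified models, they proposed a scenario called the \emph{canonical learning order}. The constant and linear components of the link function are learned at times of order $\eps$ and $\sqrt\eps\log(1/\eps)$. The component of degree $\ell\geq2$ is then learned at time $c_\ell\eps^{1/(2\ell)}$, within a window of width $\eps^{1/(\ell+1)}$. The exceptions listed in \cite{BMZ} all involve a vanishing Hermite coefficient.

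Gerbelot and Mourrat \cite{GM} proved the predictions for the constant and linear components. Their main theorem describes the dynamics up to times $O(\sqrt\eps\log(1/\eps))$. For a truncated version of the equations, they also showed that on the timescale $\eps^{1/4}$ the rescaled weights follow a flow with two integral constraints, for as long as they stay bounded. The risk changes by $O(\eps^{1/4})$ only in that regime. It was left open whether the constrained flow blows up, and whether a macroscopic part of the quadratic component is learned on this timescale.

In this paper we answer both questions, for the untruncated equations. The constrained flow blows up in finite time, and the blow-up time is exactly the time at which the risk leaves its plateau. We then follow the dynamics through the blow-up for an explicit family of initial laws. A vanishing fraction of the neurons aligns completely with the hidden direction and carries all the non-linear components at once. The canonical learning order therefore fails at the first level not covered by \cite{GM}.

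\section{Setting}
We use the model of \cite{BMZ,GM}. The input $x$ is a standard Gaussian vector in $\mathbb R^d$, the target is $\varphi(\langle u_*,x\rangle)$, and the network is $\frac1m\sum_{i\le m}a_i\sigma(\langle u_i,x\rangle)$, where $u_*$ and the $u_i$ are unit vectors. At initialization the $a_i$ have law $P_A$ and the $u_i$ are uniform. We write $\sigma_k,\varphi_k$ for the coefficients of $\sigma,\varphi$ in the orthonormal Hermite basis.

We label a neuron by its standardized initial outer weight $\xi$. The law $\rho$ of $\xi$ has mean $0$ and variance $1$, and its support is denoted $\Omega$. With $\av f=\int f\,d\rho$, the limit $m,d\to\infty$ of the gradient flow derived in \cite{BMZ} reads
\begin{equation}\label{eq:mf}
\partial_ta=\frac1\eps\sum_{k\ge0}\sigma_kr_ks^k,\qquad
\partial_ts=a(1-s^2)\sum_{k\ge1}k\sigma_kr_ks^{k-1},\qquad
r_k=\varphi_k-\sigma_km_k,\quad m_k=\av{as^k}.
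\end{equation}
Here $s(t,\xi)$ is the overlap with $u_*$. The initial condition is $s(0,\xi)=0$ and $a(0,\xi)=a_0+a_1\xi$, where $a_0$ and $a_1>0$ are the mean and standard deviation of $P_A$. All our results concern \eqref{eq:mf}. The risk, which is non-increasing, and its conjectured plateaus are
\[
\cR(t)=\frac12\sum_{k\ge0}r_k(t)^2,\qquad \cR_\ell=\frac12\sum_{k\ge\ell}\varphi_k^2 .
\]
The canonical learning order up to level $2$ \cite[Definition 1]{BMZ} requires in particular that, for some $c_2,c_3>0$ and as $\eps\to0$,
\begin{equation}\label{eq:clo}
\cR(t)\to\begin{cases}
\cR_2&\text{if } t\gg\sqrt\eps\log(1/\eps)\ \text{ and }\ c_2\eps^{1/4}-t\gg\eps^{1/3},\\
\cR_3&\text{if } t-c_2\eps^{1/4}\gg\eps^{1/3}\ \text{ and }\ c_3\eps^{1/6}-t\gg\eps^{1/4}.
\end{cases}
\end{equation}

\paragraph{\textbf{Notations}}
We write $\norm\cdot$ for the norm of $L^2(\rho)$, $\norm\cdot_\infty$ for the supremum over $\Omega$, and $|\cdot|$ for Euclidean and $\ell^2$ norms. The letters $C$ and $\gamma$ denote large and small positive constants, independent of $\eps$, that may change from line to line. Limits are taken as $\eps\to0$. We set $r^*=(0,0,\varphi_2,\varphi_3,\dots)$ and
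\[
V(s)=\sum_{k\ge2}\sigma_k\varphi_ks^k,\qquad U(s)=\sum_{k\ge2}\sigma_k^2s^k,\qquad t_\lambda=\inf\{t\ge0:\av{as^2}(t)=\lambda\}.
\]

\section{Main results}
We work under the following assumptions.

\medskip
\paragraph{\textbf{Assumption 1}}
\begin{itemize}
\item $\sum_k\varphi_k^2<\infty$, $\sum_kk^2\sigma_k^2<\infty$, $\sigma_0\neq0$, $\sigma_1\varphi_1>0$ and $\sigma_2\varphi_2>0$.
\item $\Omega$ is a compact interval and $\av{\xi^3}\ge0$.
\end{itemize}
\paragraph{\textbf{Assumption 2}}
The critical points $\theta_-<0<\theta_+$ of $\theta\mapsto V(\sin\theta)$ that are closest to $0$ are non-degenerate.

\medskip
Assumption 1 is in force throughout. Assumption 2 holds if $sV'(s)>0$ for $0<|s|\le1$. By analyticity, it also holds for all but countably many values of $\varphi_2$ when the other coefficients are fixed. The example simulated in \cite{GM} satisfies both assumptions.

\begin{rmk}
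The first two derivatives of $\sin^k\theta$ are $O(k)$, so $\theta\mapsto(\sigma_k\sin^k\theta)_k$ is a $C^2$ map into $\ell^2$. In the variables $(a,\arcsin s)$, \eqref{eq:mf} is thus a $C^1$ differential equation in the space of continuous functions on $\Omega$. Its solution is global because $|r|$ is non-increasing. It is $C^2$ in $t$ and $C^1$ in $\xi$, and $|s|<1$.
\end{rmk}

\subsection{Learning the quadratic component}
Consider the idealized system
\begin{equation}\label{eq:ideal}
\partial_\tau v_*=\beta_*w_*+w_*^2-\av{w_*^2},\qquad
\partial_\tau w_*=\beta_*v_*+2v_*w_*-2,\qquad
\beta_*=-\frac{\av{w_*^3}+2\av{v_*^2w_*}}{\av{v_*^2}+\av{w_*^2}},
\end{equation}
with $v_*(0,\xi)=w_*(0,\xi)=\xi$. This is the constrained flow of \cite{GM}, centered and normalized so that it depends on $\rho$ only. Let $T_*$ be its maximal time of existence among continuous functions on $\Omega$.

\begin{prop}[Blow-up of the idealized system]\label{prop:blow}
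We have $T_*<\infty$.
\end{prop}

Our first main result identifies the end of the plateau $\cR_2$ in terms of the constant
\[
c_*=\frac{T_*}{\sigma_2\varphi_2}\sqrt{\frac{\sigma_1}{\varphi_1}}.
\]

\begin{thm}[Sharp threshold]\label{thm:sharp}
Under Assumptions 1 and 2, there exist $\Delta,\lambda_0>0$ such that the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $h\in(0,c_*)$, $\cR(h\eps^{1/4})=\cR_2+O(\eps^{1/4})$.
\item For every $h>c_*$ and $\eps$ sufficiently small, $\cR(h\eps^{1/4})\le\cR_2-\Delta$.
\item For every $\lambda\in(0,\lambda_0]$, $\eps^{-1/4}t_\lambda\to c_*$.
\end{enumerate}
\end{thm}

The only possible value of $c_2$ in \eqref{eq:clo} is therefore $c_*$. Moreover, the quadratic component is learned completely at the threshold, unless the higher components are activated on the same timescale.

\begin{cor}\label{cor:dich}
Under Assumptions 1 and 2, let $h>c_*$ and suppose that $\sup_{t\le h\eps^{1/4}}\sup_{k\ge3}|m_k(t)|\to0$ along some sequence $\eps\to0$. Then, along this sequence, $\cR(h\eps^{1/4})\to\cR_3$ and $m_2(h\eps^{1/4})\to\varphi_2/\sigma_2$.
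\end{cor}

\subsection{Learning the higher-order components}
Our second main result shows that the higher components can be activated at the threshold. Assumption 2 is not needed here. We suppose instead that $V'>0$ on $(0,1]$, which is the case if $\sigma_k\varphi_k\geq0$ for all $k$, and we set
\[
\lambda_*=\inf_{0<s\le1}\frac{V'(s)}{U'(s)}\in\Big(0,\frac{\varphi_2}{\sigma_2}\Big].
\]

\begin{thm}[Simultaneous learning]\label{thm:collapse}
Suppose that $V'>0$ on $(0,1]$. There exists $N_0=N_0(\sigma,\varphi)$ such that the following holds if $P_A$ has a density proportional to $(1-a^2)^{N-1}$ on $[-1,1]$, with $N\ge N_0$ fixed. For all $0<\lambda'<\lambda<\lambda_*$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\eps^{-1/4}t_\lambda\to c_*$;
\item $\sup_{t\le t_\lambda}\sum_{k\ge2}\sigma_k^2(m_k-m_2)^2\to0$, and $\cR(t_\lambda)\to\frac12\sum_{k\ge2}(\varphi_k-\lambda\sigma_k)^2$;
\item $\eps^{-1/3}(t_\lambda-t_{\lambda'})\to\infty$.
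\end{enumerate}
\end{thm}

\begin{cor}[Failure of the canonical learning order]\label{cor:fail}
In the setting of Theorem \ref{thm:collapse}, \eqref{eq:clo} is false for every choice of $c_2,c_3$. Furthermore, let $h>c_*$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\sigma_k\ne0$ and $\varphi_k/\sigma_k\ge\varphi_2/\sigma_2$ for all $k\ge3$, then $\eps^{-1/4}t_\lambda\to c_*$ for every $\lambda\in(0,\varphi_2/\sigma_2)$, and $\limsup\cR(h\eps^{1/4})<\cR_3$.
\item If $\varphi=\sigma$, then $\cR(h\eps^{1/4})\to0$.
\end{enumerate}
\end{cor}

For example, $\varphi=\sigma=\cos+\sin$ is smooth and bounded, and has no vanishing Hermite coefficient. The canonical learning order predicts infinitely many further plateaus, ending at times of order $\eps^{1/6},\eps^{1/8},\dots$. With the above initialization, the risk instead falls from $\cR_2$ to $0$ at time $c_*\eps^{1/4}$.

\begin{rmk}
Compared with \cite{GM}, we require one more derivative of $\sigma$, a connected support and a non-negative skewness, as well as Assumption 2 for Theorem \ref{thm:sharp}. Some condition on the support is needed for Proposition \ref{prop:blow}, since \eqref{eq:ideal} is stationary when $\xi=\pm1$. We do not determine the full size of the drop for a general law. In particular, we do not know whether the hypothesis of Corollary \ref{cor:dich} holds for the uniform law.
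\end{rmk}

\section{Further related works}
\paragraph{\textbf{Hierarchical learning}}
Stagewise learning of multi-index models has been proved for layerwise training \cite{ABM}, and for flows in which the link function is fitted non-parametrically \cite{BBP}. The work \cite{PS} treats the joint flow of a link function and a single direction. More recently, \cite{ZXDF} showed that a slightly modified gradient flow learns orthogonal multi-index targets in the order of degrees $0$, $2$ and $\geq4$. There the timescales are separated by the dimension and the number of indices. Convergence with a fast outer layer is proved in \cite{MB} for a univariate problem. These results do not apply to \eqref{eq:mf}, for which we know of no rigorous description of the small-$\eps$ limit beyond that of \cite{GM}.

\medskip
\paragraph{\textbf{Blow-up and escape from saddles}}
Near a degenerate saddle, a gradient flow is often approximated by a homogeneous flow that blows up; see \cite{KH,RD} for networks with small initialization. In our problem the constraints break the homogeneity, and the blow-up may involve a vanishing fraction of the neurons. We borrow several ideas. The final step for Theorem \ref{thm:sharp} is a version of Levine's concavity method \cite{Lev}. Using the connectedness of the initial support to find a neuron in a favourable region is in the spirit of \cite{CB}. The identity for $\av{w_*^2}-\av{v_*^2}$ in Appendix \ref{app:ideal} is a balance law of the kind found in \cite{DHL}. A hyperbolic angle is used for the linear stage in \cite{GM}.

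\section{Outline of the proof}
\subsection{Factoring out the learned components}
After a change of scale, each neuron follows $\dot x=q(y)$, $\dot y=xq'(y)$, with $q(y)\approx\alpha_0+\alpha_1y+y^2$. The coefficients $\alpha_0,\alpha_1$ enforce what has already been learned, and they may diverge at $T_*$. However, $\alpha_0$ acts by a translation and $\alpha_1$ by a hyperbolic rotation. In centered variables $(v,w)$, neither of them enters the evolution of $v^2-w^2$. This gives a trapping cone for \eqref{eq:ideal} and leads to Proposition \ref{prop:blow}. The same cancellation occurs in the product of $v+w$ for one neuron and $v-w$ for another. It prevents the population from contracting to a point, so that $\alpha_0$ and $\alpha_1$ are controlled by the dissipation of the risk.

\subsection{Passing the blow-up time}
Suppose that the plateau survives beyond $T_*$. A neuron whose overlap reaches a small constant is then trapped, and dissipates risk at a high rate. Such neurons must have mass $O(\eps^{3/4})$, and we freeze them in our bookkeeping. The rescaled dissipation of the other neurons cannot stay bounded, since a fixed fraction of the population would then be trapped. It cannot become large either, because these neurons see an almost cubic potential, to which the concavity method applies.

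For Theorem \ref{thm:collapse}, the blow-up starts at the right end of $\Omega$, where there is very little mass. The neurons located there reach $s\approx1$ and contribute equally to all the $m_k$. In the meantime, the other neurons only undergo a bounded hyperbolic rotation.

\section{Proofs}
Proposition \ref{prop:blow} is proved in Appendix \ref{app:ideal}, which does not depend on this section.

\subsection{The dynamics before the blow-up time}
Let $c=\varphi_1/\sigma_1$, $g=\sigma_2\varphi_2$ and $\eta=\sqrt c\,\eps^{1/4}$. We define $\tau$ and $z=(x,y)$ by
\[
t=\frac{\eps^{1/4}\tau}{g\sqrt c},\qquad a=\frac{cx}\eta,\qquad s=\sin\theta,\quad\theta=\eta y\in(-\tfrac\pi2,\tfrac\pi2),
\]
so that $t=c_*\eps^{1/4}$ corresponds to $\tau=T_*$. A dot denotes $\partial_\tau$. Introduce the time-dependent functions
\[
P(s)=\sum_kP_ks^k,\quad P_k=\frac{\sigma_kr_k}g,\qquad\Psi(\theta)=P(\sin\theta),\qquad q(y)=\eta^{-2}\Psi(\eta y),
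\]
and let $\alpha_0=q(0)=\eta^{-2}P_0$ and $\alpha_1=q'(0)=\eta^{-1}P_1$. Then \eqref{eq:mf} becomes
\begin{equation}\label{eq:z}
\dot x=q(y),\qquad\dot y=xq'(y),\qquad\text{and}\qquad\dot\cR=-cg\eta\norm{\dot z}^2 .
\end{equation}
We also use $\hat z=(\hat x,\hat y)=(x\cos\theta,\eta^{-1}\sin\theta)$ and
\[
v=x-\av x,\quad w=y-\av y,\quad p=v+w,\quad n=v-w,\quad W=\av{w^2},\quad\beta=q'(\av y),\quad H=\av{q(y)}-q(\av y).
\]
Note that $m_0=c\,\av x/\eta$ and $m_1=c\,\av{x\hat y}$. Since $|r|\le|r(0)|$, at all times
\begin{equation}\label{eq:apriori}
\sum_k(1+k)|P_k|\le C,\qquad|q^{(j)}|\le C\eta^{j-2}\ \ (j=0,1,2),\qquad|\av x|\le C\eta,\qquad|\av{x\hat y}|\le C .
\end{equation}
The next proposition is essentially a qualitative form of Theorem 3.3 of \cite{GM} and of the approximation of the quadratic stage given there. We prove it because we need it for the untruncated system, and with a derivative in $\xi$. Let $\tau_0=\sqrt\eta$.

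\begin{prop}\label{prop:conv}
Uniformly on $[\tau_0/2,\tau_0]\times\Omega$, we have $z\to(\xi,\xi)$ and $\partial_\xi z\to(1,1)$. For every $T<T_*$, we have $\norm z_\infty\le C_T$ on $[0,T]$ and, uniformly on $[\tau_0,T]$,
\[
|\alpha_0|+|\alpha_1|+\norm{\dot z}_\infty\le C_T,\qquad|r-r^*|\le C_T\eta,\qquad\norm{z-(v_*,w_*+2\tau)}_\infty\to0 .
\]
\end{prop}

\begin{proof}
Let $\chi=\av{vw}$, $\Sigma=\av{v^2}+W\ge2\chi$ and $k_1=c\sigma_1^2/g$. As long as $\norm z_\infty$ is bounded by a fixed constant, we have $q(y)=\alpha_0+\alpha_1y+O(1)$, $q'(y)=\alpha_1+O(1)$ and $\av{x\hat y}=\chi+O(\eta)$. Using \eqref{eq:apriori}, we get
\begin{equation}\label{eq:chi}
\partial_\tau\av y=O(1),\qquad\alpha_1=\frac{k_1}\eta(1-\chi)+O(1),\qquad\dot\chi=\frac{k_1\Sigma}\eta(1-\chi)+O(1).
\end{equation}
In particular $\chi\le1+C\eta$ and $\alpha_1\ge-C$.

We first work on $[0,\tau_0]$, as long as $\norm z_\infty\le2\norm\xi_\infty$. Let $B=\int_0^\tau\alpha_1$, $(X,Y)=\partial_\xi z$, $X_0=\eta a_1/c$ and $J_\pm=e^{-B}(X\pm Y)/X_0$. From $\dot X=q'Y$ and $\dot Y=q'X+xq''Y$ we obtain
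\[
\dot J_+=O(|J_+|+|J_-|),\qquad\dot J_-=-2\alpha_1J_-+O(|J_+|+|J_-|),\qquad J_\pm(0)=1.
\]
Since $\alpha_1\ge-C$, this gives $J_+=1+O(\tau)$ and $J_-=e^{-2B}+O(\tau)$. Integrating in $\xi$,
\[
p=X_0e^B(\xi+O(\tau)),\qquad n=X_0e^B(e^{-2B}\xi+O(\tau)),\qquad4\chi=X_0^2e^{2B}(1-e^{-4B}+O(\tau)).
\]
Hence $X_0e^B\le2+o(1)$, and the bound on $\norm z_\infty$ is not reached. While $\chi\le1/2$ we have $\dot B\ge\gamma/\eta$, so $\chi$ reaches $1/2$ in time $O(\eta\log(1/\eta))$. By \eqref{eq:chi}, $\chi=1+O(\eta)$ after a further time of the same order. Thus $X_0e^B\to2$ on $[\tau_0/2,\tau_0]$, which proves the first claim.

We now work on $[\tau_0,T]$, as long as $\norm{z-(v_*,w_*+2\tau)}_\infty\le1$. By \eqref{eq:chi}, we still have $\chi=1+O(\eta)$. Lemma \ref{lem:relax}, started at $\tau_0/2$, shows that $\alpha_0,\alpha_1$ are bounded, and hence so is $\dot z$. Also $m_k=O(\eta)$ uniformly in $k\ge2$. Therefore $|r-r^*|=O(\eta)$ and $q(y)=\alpha_0+\alpha_1y+y^2+O(\eta)$ in $C^1$ on bounded sets. It follows that
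\[
\partial_\tau\av y=2+O(\eta),\qquad\dot v=\beta w+w^2-W+O(\eta),\qquad\dot w=\beta v+2vw-2+O(\eta),
\]
and then that $\beta=(\dot\chi-\av{w^3}-2\av{v^2w})/\Sigma+O(\eta)$. So $(v,w)$ solves \eqref{eq:ideal} up to the forcing term $\dot\chi\,(w,v)/\Sigma+O(\eta)$. An integration by parts shows that the time integral of this term is $O(\eta)$. We conclude by Gronwall's lemma.
\end{proof}

This proves Theorem \ref{thm:sharp}(a), and also that $\liminf\eps^{-1/4}t_\lambda\ge c_*$ for every $\lambda>0$.

\subsection{Learning the quadratic component}
We use three small parameters $\kappa,\delta,\Delta$, chosen in this order, each sufficiently small in terms of the previous ones. Then $\eps$ is taken small. In this subsection, $C$ and $O(\cdot)$ do not depend on $\kappa,\delta,\Delta$. The letter $K$ denotes a large constant that may depend on $\kappa$, but not on $\delta$ or $\Delta$. In particular we may assume $K\delta\le\kappa^2$ and $K\Delta\le\delta^2/2$.

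Let $\tau_\Delta$ be the first time at which $\cR=\cR_2-\Delta$. A time $T_1\in(T_*,T_*+1]$ will be fixed in Lemma \ref{lem:mult}. Define
\[
\cT=T_1\wedge\tau_\Delta\wedge\inf\{\tau\ge\tau_0:|r-r^*|\ge\delta\ \text{ or }\ \eta\norm{\dot z}\ge1\}.
\]
Lemmas \ref{lem:trap}--\ref{lem:mom} concern times $\tau\in[\tau_0,\cT]$, and time integrals are over $[\tau_0,\tau]$. By \eqref{eq:z},
\begin{equation}\label{eq:budget}
\int\norm{\dot z}^2\le C\Delta/\eta .
\end{equation}
The function $\Psi$ is within $C\delta$ of $V(\sin\theta)/g=\theta^2+O(\theta^3)$ in $C^2$. With $L^2=|\alpha_0|+\alpha_1^2$, we thus have
\begin{equation}\label{eq:convex}
q''(y)=2+O(\kappa),\qquad\tfrac12y^2-CL^2\le q(y)\le2y^2+CL^2\qquad\text{for }|y|\le\kappa/\eta .
\end{equation}
A neuron \emph{escapes} at the first time when $|\theta|=\kappa$. It is \emph{inner} before this time and \emph{outer} afterwards. Let $z^\circ$ be the trajectory stopped at the escape time, let $\out$ be the indicator of the outer neurons, and set
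\[
\Lambda=\eta^{-3}\av{\out},\qquad\cE=1+\int\norm{\dot z^\circ}^2\le C\Delta/\eta .
\]

\begin{lem}\label{lem:trap}
An outer neuron satisfies $|\theta|\ge\kappa$, $x\ge x^\circ\ge0$ and $\dot x\ge\eta^{-2}/K$. From time $K\eta$ after its escape onwards, it satisfies $q''(y)\le-1/K$. Moreover,
\[
\Lambda\le K\cE,\qquad\int\Lambda\le K\Delta,\qquad\av\out\le\eta^2,\qquad\av{x\out}\le K\Delta\eta .
\]
\end{lem}

\begin{proof}
We treat $\theta>0$, the other case being symmetric. By Assumption 2 and the smallness of $\delta$, there is a fixed interval $[\theta_1,\theta_2]$ around $\theta_+$ such that, at all times considered,
\[
\Psi\ge\tfrac1K\text{ on }[\tfrac\kappa2,\theta_2],\qquad\Psi'\ge\tfrac1K\text{ on }[\tfrac\kappa2,\theta_1],\qquad\Psi'(\theta_2)<0,\qquad\Psi''\le-\tfrac1K\text{ on }[\theta_1,\theta_2].
\]
With $A=\eta x$, the equations read $\eta\dot A=\Psi(\theta)$ and $\eta\dot\theta=A\Psi'(\theta)$. At the first time $\tau'$ when $\theta=\kappa/2$, we have $\dot\theta\ge0$ and hence $A\ge0$. From then on, $A$ increases at rate at least $1/(K\eta)$. The angle increases until it enters $[\theta_1,\theta_2]$, which takes time at most $K\eta$, and it stays there. This proves the first two statements.

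Between $\tau'$ and the escape time, the integral of $\dot y^2$ is at least $\eta^{-3}/K$ by the Cauchy--Schwarz inequality. It also equals $\int xq'\,dy\ge\eta^{-2}x(\tau')/K$. Since $x^\circ\le x(\tau')+K/\eta$, averaging over the outer neurons gives
\[
\Lambda+\eta^{-2}\av{x^\circ\out}\le K\cE\le K\Delta/\eta .
\]
Finally, $\Lambda\le K\eta\norm{\dot x}^2$ and $\av{x-x^\circ}\le C\eta\int\Lambda$. The remaining bounds follow from \eqref{eq:budget}.
\end{proof}

\begin{lem}\label{lem:cent}
We have $|\av y|\le C$ and $H=(1+O(\kappa))W+O(1)$. Inner neurons satisfy $x\le|y|+C$ and
\begin{gather}
\dot v=\beta w+(1+O(\kappa))w^2-H,\qquad\dot w=\beta v+(2+O(\kappa))vw+O(1+\sqrt W),\label{eq:vw}\\
\dot p\le\beta p+2p^2-W/2+C,\qquad\dot n\le-\beta n+2n^2-W/2+C.\label{eq:pn}
\end{gather}
Furthermore, $\av{|p|}+\av{|n|}\le C(1+\sqrt W)$.
\end{lem}

\begin{proof}
Write $q'(y)=\alpha_1+\hat y\psi(\theta)$, where $\psi(\theta)=(\Psi'(\theta)-\Psi'(0))/\sin\theta$. The function $\psi$ is bounded by $C$, and is $C$-Lipschitz on $[-\kappa,\kappa]$. Let $y_c$ be the zero of $q'$ in $[-\kappa/\eta,\kappa/\eta]$. Then
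\[
\partial_\tau\av y=\alpha_1\av x+\psi(\eta y_c)\,\av{x\hat y}+\av{x\hat y\,(\psi(\eta y)-\psi(\eta y_c))}.
\]
The first two terms are bounded by \eqref{eq:apriori}. The outer neurons contribute at most $C\eta^{-1}\av{x\out}\le C$ to the third. For inner neurons, $|x||y-y_c|\le|\dot y|$ by \eqref{eq:convex}. Thus $|\partial_\tau\av y|\le C+C\eta\norm y\norm{\dot z}$. By \eqref{eq:budget}, both $\norm y$ and $\int\norm{\dot z}$ are at most $C\eta^{-1/2}$, so $|\av y|\le C$. Since $\eta\norm{\dot z}\le1$, we also get $|\partial_\tau\av y|\le C(1+\sqrt W)$.

Now $\dot v=q(y)-q(\av y)-H$ and $\dot w=vq'(y)+\av xq'(y)-\partial_\tau\av y$. Taylor's formula at $\av y$ gives \eqref{eq:vw}. It also gives the estimate on $H$, because $\av{w^2\out}\le C$. The identities $w^2+2vw=p^2-v^2$ and $w^2-2vw=n^2-v^2$ then yield \eqref{eq:pn}.

Let $D=v^2-w^2$. For an inner neuron with $v>|w|$, the terms containing $\beta$ cancel and
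\[
\tfrac12\dot D\le v\big(-\tfrac12w^2-H+C(1+\sqrt W)\big)\le v\,(C-\tfrac12w^2)\le C(1+\sqrt D),
\]
where we used $v\le\sqrt D+|w|$. Since $D=0$ on the boundary of this cone, $D\le C$ inside it. So inner neurons satisfy $v\le|w|+C$, and therefore $x\le|y|+C$. Finally, $\av v=0$ and Lemma \ref{lem:trap} give $\av{|v|}=2\av{v_+}\le2\sqrt W+C$, which proves the last claim.
\end{proof}

The next lemma bounds the two multipliers on an interval that extends beyond $T_*$.

\begin{lem}\label{lem:mult}
One can choose $T_1>T_*$, independently of $\kappa,\delta,\Delta$, so that $L\le C(1+\norm{z^\circ}+\norm{\dot z^\circ})$. Consequently,
\begin{equation}\label{eq:L}
\int L^2\le C\cE,\qquad\int r_1^2\le C\eta^2\cE,\qquad\int r_0^2\le C\delta\eta^2\cE,\qquad\norm{x^\circ}_\infty\le2\kappa/\eta .
\end{equation}
\end{lem}

\begin{proof}
Let $\gamma_0$ be given by Lemma \ref{lem:spread}, and fix $\tau_1<T_*$ close to $T_*$. On $[\tau_0,\tau_1]$, $L$ is bounded by Proposition \ref{prop:conv}. By the same proposition and Lemma \ref{lem:spread}, there are sets $\mathcal N,\mathcal P$ of mass at least $\gamma_0$, and numbers $\nu_1,\pi_1>0$ with $\nu_1\pi_1\ge\gamma_0/4$, such that $n(\tau_1)\le-\nu_1$ on $\mathcal N$ and $p(\tau_1)\le-\pi_1$ on $\mathcal P$. Starting from these values at time $\tau_1$, solve
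\[
\dot\nu=-\beta\nu-2\nu^2+W/2-C,\qquad\dot\pi=\beta\pi-2\pi^2+W/2-C,
\]
with the constant of \eqref{eq:pn}. By comparison, $n\le-\nu$ on the inner part of $\mathcal N$, and $p\le-\pi$ on the inner part of $\mathcal P$. These parts have mass at least $\gamma_0/2$. While $\nu,\pi>0$, Lemma \ref{lem:cent} therefore gives $\nu+\pi\le C(1+\sqrt W)/\gamma_0$. On the other hand,
\[
\partial_\tau(\nu\pi)=(\nu+\pi)(W/2-C-2\nu\pi).
\]
When $\nu\pi\le1$, the right side is negative only if $W\le C$, so it is at least $-C/\gamma_0$. This constant does not depend on $\tau_1$ or $T_1$. We fix these two times so close to $T_*$ that $\nu\pi\ge\gamma_0/8$ on $[\tau_1,\cT]$. From now on, constants may depend on $\gamma_0$ and $\tau_1$.

Let $S=1+\norm{z^\circ}+\norm{\dot z^\circ}$. We have $|\partial_\tau\av z|\le\norm{\dot z^\circ}+\norm\out\norm{\dot z}\le S$. At a given time, Markov's inequality provides inner labels $\xi\in\mathcal N$ and $\xi'\in\mathcal P$ at which $|(v,w)|+|(\dot v,\dot w)|\le CS$. Suppose that $\beta\le0$. For $\beta>0$, exchange the roles of $n$ and $p$. At $\xi$, \eqref{eq:pn} gives
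\[
|\beta||n|+W/2\le|\dot n|+2n^2+C .
\]
If $|n(\xi)|\ge1$, then $|\beta|\le CS$. Otherwise $W\le CS$ and $\nu\le1$, so that $|p(\xi')|\ge\gamma_0/8$. At $\xi'$, \eqref{eq:vw} then gives $|\beta||(v,w)|\le CS+C|(v,w)|^2$, and again $|\beta|\le CS$.

Since $|\av y|\le C$, we have $\alpha_1=\beta+O(1)$ and $\alpha_0=\partial_\tau\av x-H+O(1+|\beta|)$. Also $W\le\norm{z^\circ}^2+C$. Hence $L\le CS$. As $\norm{z^\circ}^2\le C\cE$, the first bound in \eqref{eq:L} follows. The next two follow from $|r_1|\le C\eta L$ and $|r_0|\le\delta\wedge C\eta^2L^2$. Finally, \eqref{eq:convex} gives $x^\circ\ge-C\cE\ge-C\Delta/\eta$, while $x^\circ\le\kappa/\eta+C$ by Lemma \ref{lem:cent}.
\end{proof}

Let $m_j^\circ$ be the moments of the stopped configuration, and let $e_j=\dot m_j-\dot m_j^\circ$.

\begin{lem}\label{lem:second}
We have
\[
\eta\norm{\dot z}^2+\int|\dot r|^2+\int\av{(1+\eta x)\dot y^2\out}\le K\cE,\qquad\int(e_0^2+e_1^2)\le K\Delta\cE .
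\]
\end{lem}

\begin{proof}
We differentiate \eqref{eq:z} in time. Since $\av{\dot x\,\partial_\tau q+x\dot y\,\partial_\tau q'}=-|\dot r|^2/(cg\eta)$, we find
\[
\frac\eta2\,\partial_\tau\norm{\dot z}^2+\frac{|\dot r|^2}{cg}=\av I,\qquad I=\eta\,(2q'\dot x\dot y+xq''\dot y^2).
\]
For an inner neuron, $I\le C|\dot z|^2$ by \eqref{eq:apriori} and \eqref{eq:L}. During a time $K\eta$ after its escape, a neuron has $\eta x\le K$ and $|\dot z|\le K\eta^{-2}$. The integral of $|I|+(1+\eta x)\dot y^2$ over this period is at most $K\eta^{-3}$, and these periods contribute at most $K\Lambda\le K\cE$ in total.

After this period, $q''\le-1/K$. By lengthening the period, we can make $\eta x$ as large as we wish compared with this bound. Since $|2q'\dot x\dot y|=2|q|\dot y^2/x\le C(\eta x)^{-2}x\dot y^2$, we then have $I\le-(1+\eta x)\dot y^2/K$. Integrating in time, and using $\norm{\dot z(\tau_0)}\le C$, proves the first estimate.

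For $j=0,1$ we have $|e_j|\le C\Lambda+C\av{x|\dot y|\out}$, so $e_j^2\le C\Lambda^2+C\,\av{x\out}\;\av{x\dot y^2\out}$. The second estimate follows from the first one and Lemma \ref{lem:trap}.
\end{proof}

We can now express the non-linear moments of the stopped configuration through $\cE$.

\begin{lem}\label{lem:mom}
Let $f(s)=f_2s^2+f_3s^3+\cdots$ have real coefficients, with $f_2\ge0$, and be holomorphic and bounded by $C$ on $\{|s|<1/2\}$. Then $F_f=\eta^{-2}\av{x^\circ f(s^\circ)}$ satisfies
\[
(f_2-C\kappa)\cE-C\le F_f\le K\cE .
\]
\end{lem}

\begin{proof}
At each time, Lemma \ref{lem:div} gives $f=GP+l_0+l_1s$ near $0$, where $G=f_2+O(\delta+|s|)$ and $G'=O(1)$. For an inner neuron, \eqref{eq:z} yields
\[
\eta^{-2}\partial_\tau\big(xf(s)\big)=G(s)|\dot z|^2+\eta x\cos\theta\,G'(s)\,\dot x\dot y+\eta^{-2}\big(l_0\dot x+l_1\partial_\tau(xs)\big).
\]
Since $|\eta x|\le2\kappa$, averaging gives
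\[
\dot F_f=(f_2+O(\kappa))\norm{\dot z^\circ}^2+\frac{l_0\dot m_0^\circ+l_1\dot m_1^\circ}{c\eta}.
\]
We substitute $\dot m_j^\circ=-\dot r_j/\sigma_j-e_j$ and the values of $l_0,l_1$ from Lemma \ref{lem:div}:
\[
l_0\dot m_0^\circ+l_1\dot m_1^\circ=\frac{f_2}g\,r_1\dot r_1+O\Big((|r_0|+\delta|r_1|)|\dot r|+(|r_0|+|r_1|)(|e_0|+|e_1|)\Big).
\]
By \eqref{eq:L}, Lemma \ref{lem:second} and the Cauchy--Schwarz inequality, the time integral of the error term is at most $\sqrt{K(\delta+\Delta)}\,\eta\cE\le C\kappa\eta\cE$. Hence
\[
F_f=(f_2+O(\kappa))\cE+\frac{f_2r_1^2}{2cg\eta}+O(1).
\]
The same estimates give $r_1^2\le C\eta^2+2\int|r_1\dot r_1|\le K\eta\cE$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: $\cT=T_1\wedge\tau_\Delta$.} By Lemma \ref{lem:second}, $\eta^2\norm{\dot z}^2\le K\Delta<1$. By Lemmas \ref{lem:trap} and \ref{lem:mom},
\[
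|r-r^*|^2=2(\cR-\cR_2)+2\av{aV(s)}\le o(1)+2c\eta F_V+C\eta^{-1}\av{x\out}\le o(1)+K\Delta<\delta^2 .
\]
Thus the last two thresholds in the definition of $\cT$ are not reached.

We next show that $\tau_\Delta\to T_*$, which gives (b). The lower bound follows from (a). For the upper bound, suppose that $\cT\ge T_*+10d$ along a sequence $\eps\to0$, for some fixed $d\in(0,T_*)$. Since $\Lambda$ is non-decreasing and $\int\Lambda\le1$,
\begin{equation}\label{eq:few}
\Lambda\le1/d\qquad\text{on }[\tau_0,T_*+9d].
\end{equation}

\emph{Step 2: $\cE(T_*+d)\to\infty$.} Otherwise, by \eqref{eq:L}, $\int L^2$ is bounded on $[\tau_0,T_*+d]$ along a subsequence. Let $J=\int y^2$. By \eqref{eq:convex} and Lemma \ref{lem:cent}, there is a constant $C'$ such that inner neurons satisfy, on this interval,
\[
\tfrac12J-C'\le x\le\min(2J,|y|)+C',\qquad|\dot y|\le|x|(3|y|+L).
\]
By Gronwall's lemma, $|z|$ is bounded by a function of $J$ that does not depend on $\eps$. The solution of \eqref{eq:ideal} is unbounded on $[0,T_*)$. So, by Proposition \ref{prop:conv}, for every $J_0$ there are a time $\tau'<T_*$ and a non-empty open subset of $\Omega$, both independent of $\eps$, on which $J(\tau')\ge J_0$.

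For $J_0$ large, these neurons satisfy $\dot J=y^2\ge J^2/16$ as long as they are inner. They must therefore escape before time $\tau'+16/J_0<T_*+d$. They have a fixed positive mass, which contradicts \eqref{eq:few}.

\emph{Step 3: the concavity argument.} Fix a time in $[T_*+d,T_*+9d]$. With $P$ taken at this time, let
\[
f(s)=P(s)+\arcsin(s)\sqrt{1-s^2}\,P'(s)-P_0-2P_1s .
\]
Lemma \ref{lem:mom} applies to $f$, with $f_2=3P_2=3+O(\delta)$. For an inner neuron,
\[
z\cdot\dot z=x(q+yq')=\eta^{-2}x\,(P_0+2P_1s+f(s)).
\]
At the stopped position of an outer neuron, the right side is $O(\eta^{-3})$. Therefore
\[
\av{z^\circ\cdot\dot z^\circ}=F_f+c^{-1}(\eta\alpha_0m_0^\circ+2\alpha_1m_1^\circ)+O(\Lambda)\ge(3-C\kappa)\cE-CL-C/d .
\]
Here we used that $m_0^\circ,m_1^\circ$ are bounded, by Lemma \ref{lem:trap}, and that $\eta|\alpha_0|\le C|\alpha_0|^{1/2}$. Let $\ell=C_1+\int\norm{\dot z^\circ}$, with $C_1$ a large constant. Lemma \ref{lem:mult} and Step 2 give, for $\eps$ small,
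\[
\ell\dot\ell\ge(3-C\kappa)\cE-C\sqrt\cE-C/d\ge\tfrac52\cE .
\]
Since $\dot\cE=\dot\ell^2$, we deduce that
\[
\partial_\tau\frac{\ell^2}\cE=2\,\frac{\ell\dot\ell}\cE-\Big(\frac{\ell\dot\ell}\cE\Big)^2\le-\frac54\qquad\text{on }[T_*+d,T_*+9d].
\]
On the other hand, $\ell(T_*+d)\le\ell(T_*-d)+\sqrt{2d\,\cE(T_*+d)}$, and $\ell(T_*-d)$ is bounded by Proposition \ref{prop:conv}. So $\ell^2/\cE\le3d$ at time $T_*+d$, and this ratio becomes negative before $T_*+9d$. This contradiction proves that $\tau_\Delta\to T_*$.

\emph{Step 4: proof of (c).} All the lemmas now apply at time $\tau_\Delta$. Lemma \ref{lem:mom} with $f(s)=s^2$ and Lemma \ref{lem:trap} give
\[
m_2\ge c\eta\,(\cE/2-C)+c\eta^{-1}\sin^2\kappa\;\av{x-x^\circ}.
\]
Outer neurons satisfy $\dot x^2\le C\eta^{-2}\dot x$. Together with Lemma \ref{lem:second}, this gives
\[
\Delta-o(1)=cg\eta\int\norm{\dot z}^2\le K\eta\cE+C\eta^{-1}\av{x-x^\circ}.
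\]
Hence $m_2(\tau_\Delta)\ge\Delta/K=:\lambda_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
Let $T>T_*$ correspond to $h$. By \eqref{eq:z}, $\int_0^T\norm{\dot z}^2\le C/\eta$. Fix an integer $j$, and consider $j$ disjoint intervals of the form $[T_*+d,T_*+2d]\subset[T_*,T]$, with $d<T_*$. On each of them, $\norm z\le C_d+C\sqrt{d/\eta}$, by Proposition \ref{prop:conv} at time $T_*-d$. One of them contains a time at which $\norm{\dot z}^2\le C/(jd\eta)$. Letting $j\to\infty$ slowly, we find times $\tau_\eps\le T$ at which
\[
\eta(1+\norm z)\norm{\dot z}\to0\qquad\text{and}\qquad\cR\le\cR_2-\Delta .
\]
At these times, $\av{|s|}\to0$ and $\av{|P(s)|}=\eta^2\av{|\dot x|}\to0$, so $P_0\to0$. Moreover,
\[
\av{|aP(s)|}=c\eta\av{|x\dot x|}\to0,\qquad\av{|as(1-s^2)P'(s)|}\le c\eta\av{|y\dot y|}\to0 .
\]
We expand $\av{aP(s)}$, $\av{asP(s)}$ and $\av{as(1-s^2)P'(s)}$ in the moments. By \eqref{eq:apriori} and the hypothesis,
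\[
P_1m_1+P_2m_2\to0,\qquad P_1m_2\to0,\qquad P_1m_1+2P_2m_2\to0 .
\]
Since $\frac12r_2^2+\cR_3-o(1)\le\cR_2-\Delta$, the moment $m_2$ is bounded away from $0$. Thus $P_1,P_2\to0$, and $\cR\to\cR_3$ at time $\tau_\eps$. At time $T$, monotonicity gives $\frac12r_2^2+\cR_3-o(1)\le\cR\le\cR_3+o(1)$, which proves both claims.
\end{proof}

\subsection{Learning the higher-order components}
\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Here $\Omega=[-b,b]$ with $b=\sqrt{2N+1}$, and the density of $\xi$ is proportional to $(1-\xi^2/b^2)^{N-1}$. We take $N\ge17$ and set
\[
u=\eta^{11/(4N)},\qquad e(\xi)=\frac{1+|\xi|}{1-\xi_+/b}.
\]
Since $e(\xi)\le2(1+|\xi|)/(1-\xi^2/b^2)$, the moment $\av{e^4}$ is bounded uniformly in $N$. Let $\tau_1$ be the first time at which $y(\tau,b)=1/u$.

\medskip
\emph{Step 1: the interval $[\tau_0,\tau_1]$.} In this step, $C$ and $O(\cdot)$ do not depend on $N$. We fix $C_0\ge1$ below, and then take $b$ large compared with $C_0$. We work as long as $|\alpha_0|+|\alpha_1|\le C_0$ and $\norm z_\infty\le3/u$. Then $m_2=O(\eta u^{-3})$. For $|y|\le3/u$, the function $q(y)-\alpha_0-\alpha_1y-y^2$ is therefore $O(\eta u^{-5})=O(u)$ in $C^2$.

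Let $\xi\ge b/100$ and $\varsigma=x/y$. At time $\tau_0$, we have $y=\xi+o(1)$ and $\varsigma=1+o(1)$. Moreover,
\[
\dot\varsigma=(1-2\varsigma^2)y+O(C_0),\qquad\dot y=2\varsigma y^2+O(C_0y).
\]
Hence $\varsigma$ stays in $[0.6,1.1]$ and $\dot y\ge y^2$. In particular, the interval under study has length at most $2/b$. With $(X,Y)=\partial_\xi z$, let $j_1=\xi^2X/y^2$ and $j_2=\xi^2Y/(2xy)$. By Proposition \ref{prop:conv}, they start from $1+o(1)$ and $\frac12+o(1)$. A direct computation gives
\[
\partial_\tau j_1=4x(j_2-j_1)+O(C_0)(|j_1|+|j_2|),\qquad\partial_\tau j_2=\frac{y^2}x(j_1-j_2)+O(C_0)(|j_1|+|j_2|).
\]
The leading terms neither increase $\max(j_1,j_2)$ nor decrease $\min(j_1,j_2)$. So both quantities stay in $[\frac14,2]$ when $b$ is large. Since $-\partial_\xi(1/y)=2\varsigma j_2/\xi^2$, we obtain
\begin{equation}\label{eq:profile}
\frac1C\Big(\frac1\xi-\frac1b\Big)\le\frac1{y(\tau,\xi)}-\frac1{y(\tau,b)}\le C\Big(\frac1\xi-\frac1b\Big).
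\end{equation}

For $\xi\le b/100$, the solution of $\dot x=y^2$, $\dot y=2xy$ started from $(\xi,\xi)$ has norm at most $2|\xi|$ during a time $2/b$. For $\xi\ge0$ this follows from $|\dot z|\le2|z|^2$. For $\xi<0$, the conservation of $2x^2-y^2$ keeps $x$ negative, so that $|z|$ decreases. The vector field is $Cb$-Lipschitz in this region. By Gronwall's lemma, the true trajectory stays within $CC_0(1+|\xi|)/b+o(1)$ of this solution.

Altogether, $|z|\le Ce(\xi)$ and $\norm z_\infty\le2/u$, with $C$ independent of $C_0$. Also $\av{vw}=1+o(1)$, because $\alpha_1$ is bounded. Lemma \ref{lem:relax}, started at $\tau_0/2$, then bounds $|\alpha_0|+|\alpha_1|$ by a constant depending only on $\sigma$ and $\varphi$. We choose $C_0$ larger than twice this constant, which determines $N_0$. The above estimates then hold on all of $[\tau_0,\tau_1]$.

From now on, constants may depend on $N$. Proposition \ref{prop:conv} gives $\liminf\tau_1\ge T_*$. The inequality $\dot y\ge y^2$ at $\xi=b$ gives $\norm{z(\tau)}_\infty\le C+C/(\tau_1-\tau)$. Since the solution of \eqref{eq:ideal} is unbounded on $[0,T_*)$, we conclude that $\tau_1\to T_*$. Next, $\norm{\dot z}\le C$ on $[\tau_0,\tau_1]$, and $\av{w_*^2}-\av{v_*^2}$ is positive and increasing by \eqref{eq:ids}. Comparing $\tau_1$ with a fixed time close to $T_*$, we get
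\begin{equation}\label{eq:gap}
-\av{pn}(\tau_1)=(W-\av{v^2})(\tau_1)\ge\gamma .
\end{equation}
Finally, for $\xi\ge b/100$ we have $\dot\varsigma\le-y/2$ whenever $\varsigma\ge0.9$. So $x\le y$, and hence $n\le C$, at time $\tau_1$ for these labels.

\medskip
\emph{Step 2: the configuration after $\tau_1$.} Let $\ell_\eta=\log(1/\eta)$ and
\[
\cS=\{\xi\ge b-u\ell_\eta\},\qquad\cB=\Omega\setminus\cS,\qquad M=\av{a\one_\cS},\qquad B=\int_{\tau_1}^\tau\beta .
\]
Then $\rho(\cS)\le C\eta^{11/4}\ell_\eta^N$ and $M(\tau_1)=o(1)$. On $\cB$ we have $|z(\tau_1)|\le C/(u\ell_\eta)$. Fix $\lambda<\lambda_*$. We consider the times in $[\tau_1,\tau_1+u\sqrt{\ell_\eta}]$ before $M$ reaches $\lambda$. We claim that at these times, for suitable constants $B_0$ and $K_0$,
\begin{equation}\label{eq:boot}
|B|\le B_0,\qquad|z|\le K_0(1+|z(\tau_1)|)\ \text{ on }\cB,\qquad|\hat z|\le\frac{\ell_\eta}\eta,\ \ x\ge-\frac1\eta,\ \ \theta\ge-1\ \text{ on }\cS .
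\end{equation}
These bounds hold strictly at $\tau_1$. We assume them up to some time, and show that they improve.

They imply that $M\ge-o(1)$ and
\[
\av{|x|\one_\cS}\le C\eta,\qquad|\av{\hat x}|\le C\eta,\qquad\av{|\hat z|^2\one_\cS}=o(1),\qquad\av{|\hat z|^2}\le C,\qquad\av{|\hat z|^3}\le\eta^{-3/10}.
\]
On $\cS$ we have $1-s\le C\cos\theta$, so $\av{|a|(1-s)\one_\cS}\le C\eta^{-2}\ell_\eta\rho(\cS)=o(1)$. On $\cB$ we have $\av{|a|s^2\one_\cB}=O(\eta)$. Since $|1-s^k|\le k(1-s)$,
\begin{equation}\label{eq:moments}
m_1=c\,\av{vw\one_\cB}+M+o(1),\qquad\sup_{k\ge2}k^{-1}|m_k-M|=o(1).
\end{equation}
Next, $\partial_\tau\av y=\alpha_1\av{\hat x}+O(\av{|\hat z|^2})=O(1)$ and $|H|\le CW\le C$. Every neuron thus satisfies
\begin{equation}\label{eq:vw2}
\dot v=\beta w+\tfrac12q''(y_1)w^2+O(1),\qquad\dot w=\beta v+q''(y_2)vw+O(1),
\end{equation}
for some $y_1,y_2$ between $\av y$ and $y$. On $\cB$, the derivatives of $e^{-B}p$ and $e^Bn$ are $O(1+|z(\tau_1)|^2)$. Over our time interval, these two quantities therefore change by $o(1+|z(\tau_1)|)$. This improves the bound on $\cB$ in \eqref{eq:boot}, provided $K_0$ is a large multiple of $e^{B_0}$.

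Together with \eqref{eq:gap}, it also gives $\av{|\hat z|^2}-(\av{\hat y})^2\ge|\av{pn\one_\cB}|-o(1)\ge\gamma$. By Lemma \ref{lem:relax},
\begin{equation}\label{eq:alpha}
|\alpha_0|+|\alpha_1|\le C\eta^{-3/10},\qquad\text{so that}\qquad r_0,r_1\to0 .
\end{equation}
The first relation in \eqref{eq:moments} now reads
\[
\Phi(B)=1-M/c+o(1),\qquad\Phi(B):=\tfrac14\big(e^{2B}\norm{p(\tau_1)}^2-e^{-2B}\norm{n(\tau_1)}^2\big).
\]
We have $\Phi(0)=1+o(1)$, and $\Phi'\ge\gamma$ by \eqref{eq:gap}. Hence
\begin{equation}\label{eq:BM}
|B|\le C|M|+o(1),
\end{equation}
with $C$ independent of $B_0$ and $K_0$. This improves the bound on $B$ if $B_0$ is large.

It remains to treat $\cS$. By \eqref{eq:moments} and \eqref{eq:alpha}, $gP=V-MU+o(1)$ in $C^1([-1,1])$. Moreover $V'-MU'\ge(\lambda_*-\lambda)U'$ on $[0,1]$. Thus $P_2\ge\gamma$ and, for any small fixed $\kappa$, we have $q''=2P_2+O(\kappa)$ when $|\theta|\le\kappa$, while $P$ and $P'$ are bounded below by a positive constant on $[\sin\kappa,1]$.

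Consider a neuron of $\cS$ before it escapes, that is, before $|\theta|=\kappa$. By \eqref{eq:alpha}, $\dot x\ge-C\eta^{-3/5}$, so $x\ge-o(1/\eta)$. As for \eqref{eq:pn}, the equations \eqref{eq:vw2} give $\dot n\le-\beta n+Cn^2+C$. Since $n(\tau_1)\le C$, $B$ is bounded and the time interval has length $o(1)$, we get $n\le C$, that is, $x\le y+C$. At $\theta=-\kappa/2$ we would then have $x<0$ and $q'<0$, hence $\dot y>0$. So $\theta\ge-\kappa/2$, and the neuron can only escape through $\theta=\kappa$, with $0\le\eta x\le2\kappa$. Afterwards $\theta$ increases, $\dot x\ge\gamma\eta^{-2}$, and
\[
\eta\,\partial_\tau(\eta\hat x)=P(s)\cos\theta-(\eta x)^2\cos\theta\;sP'(s)\le C-\gamma(\eta\hat x)^2 .
\]
So $|\hat z|\le C/\eta$ on $\cS$. This completes the proof of \eqref{eq:boot}.

\medskip
\emph{Step 3: $M$ reaches $\lambda$ before time $\tau_1+Cu$.} Let $\eta^3\Lambda$ be the mass of the escaped neurons. Up to its escape, a neuron of $\cS$ has $|x|\le C/\eta$, and $\eta^{-2}\rho(\cS)\to0$. Therefore
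\begin{equation}\label{eq:ML}
\gamma\int_{\tau_1}^\tau\Lambda-o(1)\le M\le C\int_{\tau_1}^\tau\Lambda+o(1).
\end{equation}
Let $\lambda_1\in(0,\lambda)$ be small, and consider the times before $M$ reaches $\lambda_1$. Define $(\tilde v,\tilde w)$ by $\tilde v\pm\tilde w=e^{\mp B}(v\pm w)$. By \eqref{eq:vw2} and \eqref{eq:BM}, a neuron that has not escaped satisfies
\[
\partial_\tau(\tilde v,\tilde w)=P_2\,(\tilde w^2,2\tilde v\tilde w)+O\big(1+(\lambda_1+\kappa)(\tilde v^2+\tilde w^2)\big).
\]
For $\xi\ge b-u$, Step 1 and \eqref{eq:profile} give $\tilde w\ge\gamma/u$ and $\tilde v/\tilde w\in(\frac12,2)$ at time $\tau_1$. If $\kappa$ and $\lambda_1$ are small, the ratio stays in $[\frac12,2]$ and $\partial_\tau\tilde w\ge\gamma\tilde w^2$, as in Step 1. These neurons thus escape within time $Cu$, after which $\Lambda\ge\gamma\eta^{-3}u^N=\gamma\eta^{-1/4}$.

Since $u\eta^{-1/4}\to\infty$, \eqref{eq:ML} shows that $M$ reaches $\lambda_1$ before time $\tau_1+Cu$. At that moment $\Lambda\ge\gamma/u$, by the upper bound in \eqref{eq:ML} and the monotonicity of $\Lambda$. By the lower bound, $M$ then reaches $\lambda$ within a further time $Cu$.

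\medskip
\emph{Step 4: conclusion.} Before $\tau_1$, we have $m_k=O(\eta)$ uniformly in $k\ge2$. After $\tau_1$, we apply Steps 2 and 3 with $\lambda$ replaced by a number in $(\lambda,\lambda_*)$. Parts (a) and (b) follow from $\tau_1\to T_*$, \eqref{eq:moments} and \eqref{eq:alpha}. Finally, $|\dot M|\le C\eta^{-3}\rho(\cS)\le\eta^{-3/10}$. In the original time variable this gives $t_\lambda-t_{\lambda'}\ge\gamma\eps^{13/40}$, and (c) follows because $13/40<1/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fail}]
By Theorem \ref{thm:collapse}(b), $\cR(t_\lambda)\to\cR_2-\lambda V(1)+\lambda^2U(1)/2$. This limit lies strictly between $\cR_3$ and $\cR_2$ for all small $\lambda>0$. If \eqref{eq:clo} held, the monotonicity of $\cR$ would force $t_\lambda=c_2\eps^{1/4}+O(\eps^{1/3})$ for each such $\lambda$. This contradicts Theorem \ref{thm:collapse}(c).

Letting $\lambda\uparrow\lambda_*$, we also get $\limsup\cR(h\eps^{1/4})\le\frac12\sum_{k\ge2}(\varphi_k-\lambda_*\sigma_k)^2$. In case (a), $\lambda_*=\varphi_2/\sigma_2$ and $|\varphi_k-\lambda_*\sigma_k|<|\varphi_k|$ for $k\ge3$. In case (b), $\lambda_*=1$.
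\end{proof}

\appendix
\section{Auxiliary results on the idealized system}\label{app:ideal}
In this appendix we drop the stars in \eqref{eq:ideal}, and define $p,n,W$ from $v,w$ as before. The triple $(\av v,\av w,\av{vw}-1)$ solves a homogeneous linear system, so it vanishes identically. In particular $\av{v^2}+W\ge2$, and if $T_*<\infty$ then the solution is unbounded on $[0,T_*)\times\Omega$.

Let $G=\av{vw^2}$, $Q=W-\av{v^2}=-\av{pn}$ and $B=\int_0^\tau\beta$. Direct computations give
\begin{equation}\label{eq:ids}
\av{v\dot v}=\beta+G,\qquad\av{w\dot w}=\beta+2G,\qquad\dot Q=2G,\qquad\dot G=\norm{\dot v}^2+\norm{\dot w}^2 .
\end{equation}
For the last identity, substitute $w^2=\dot v-\beta w+W$ and $2vw=\dot w-\beta v+2$ in $\dot G=\av{w^2\dot v+2vw\dot w}$. We have $G(0)=\av{\xi^3}\ge0$, and $\dot G(0)>0$ because $\Omega$ has more than two points. Hence $Q$ is convex, and it is positive and increasing for $\tau>0$.

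\begin{proof}[Proof of Proposition \ref{prop:blow}]
Suppose that $T_*=\infty$. Then $W\ge Q\to\infty$, so $W\ge3$ after some time $\tau_1$. We have
\[
\tfrac12\partial_\tau(v^2-w^2)=-v(w^2+W)+2w .
\]
On $\{|v|>|w|\}$, let $d=\operatorname{sign}(v)\sqrt{v^2-w^2}$. For $\tau\ge\tau_1$, the last identity gives
\[
\dot d\le-(W-2)\le-W/3\le-1 .
\]
After time $\tau_1$, a neuron can thus neither enter the cone $\{v>|w|\}$ nor leave the cone $\{v<-|w|\}$. Moreover, the first cone is empty at some time $\tau_2>\tau_1$.

Since $\av w=0$ and $\Omega$ is an interval, some neuron has $w(\tau_2)=0$, and therefore $v(\tau_2)\le0$. If $v(\tau_2)=0$, its velocity is $(-W,-2)$. In both cases it lies in the second cone at some time $\tau_3>\tau_2$. By continuity, so does a set of labels of mass $\mu>0$. For $\tau\ge\tau_3$,
\[
W\ge\av{v^2}\ge\mu\Big(\frac13\int_{\tau_3}^\tau W\Big)^2 .
\]
So $\int_{\tau_3}^\tau W$ blows up in finite time, which is a contradiction.
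\end{proof}

\begin{lem}\label{lem:spread}
There is $\gamma_0\in(0,1)$ with the following property. For every $\tau<T_*$ close enough to $T_*$, there are $\nu,\pi>0$ such that $\nu\pi\ge\gamma_0$, $\rho(n(\tau)\le-\nu)\ge\gamma_0$ and $\rho(p(\tau)\le-\pi)\ge\gamma_0$.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:pnideal}
\dot p=\beta p+p^2-v^2-W-2,\qquad\dot n=-\beta n+n^2-v^2-W+2 .
\end{equation}
Suppose first that $Q\to\infty$ as $\tau\to T_*$, and fix a time after which $W\ge4$. At that time $p$ and $n$ are centered, and they are non-zero because $\av{pn}<0$. So $n\le-\nu$ and $p\le-\pi$ on two sets of positive mass, for some $\nu,\pi>0$. These inequalities persist if $\nu$ and $\pi$ evolve by
\[
\dot\nu=-\beta\nu-\nu^2+W/2,\qquad\dot\pi=\beta\pi-\pi^2+W/2 .
\]
Both remain positive, and $\partial_\tau(\nu\pi)=(\nu+\pi)(W/2-\nu\pi)$ is non-negative when $\nu\pi\le2$. This proves the lemma in this case.

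Suppose now that $Q$ is bounded. By \eqref{eq:ids}, $\norm p^2=4+4B+3Q$, so $B$ is bounded below. Fix $\xi_0<0$ with $\rho(\xi\le\xi_0)>0$. By \eqref{eq:pnideal}, the labels $\xi\le\xi_0$ keep $p<0$ and satisfy $\partial_\tau\log|p|\ge\beta-|p|$. Integrating and averaging over these labels gives $B(\tau)\le C+C\sup_{[0,\tau]}\norm p$. Combined with the formula for $\norm p^2$, this shows that $B$ is bounded. Hence so are $\norm v$ and $\norm w$.

By \eqref{eq:pnideal}, $e^{-B}p$ and $e^Bn$ are then Lipschitz functions of time with values in $L^1(\rho)$. They have centered limits at $T_*$, and it suffices to show that these limits are non-zero.

By \eqref{eq:ids}, $|\beta|=|2\av{v\dot v}-\av{w\dot w}|\le C\dot G^{1/2}$. The equation for $v$ then gives $\av{w^4}\le C(1+\dot G)$. Since $G\geq0$ is integrable on $[0,T_*)$,
\begin{equation}\label{eq:w4}
\int_0^{T_*}(T_*-\tau)\,\av{w^4}\,d\tau<\infty .
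\end{equation}
Next, $W(W-Q)\ge(\av{vw})^2=1$, so $W\ge1+\gamma$ near $T_*$. As $\av{wp}=1+W$ and $\av{wn}=1-W$, H\"older's inequality gives, for $f\in\{p,n\}$,
\[
\gamma\le|\av{wf}|\le\big(\av{w^4}\big)^{1/4}\big(\av{f^2}\big)^{1/4}\big(\av{|f|}\big)^{1/2}.
\]
If the limit corresponding to $f$ were zero, we would have $\av{|f|}\le C(T_*-\tau)$. This would give $\av{w^4}\ge\gamma(T_*-\tau)^{-2}$, contradicting \eqref{eq:w4}.
\end{proof}

\section{Auxiliary lemmas}
\begin{lem}\label{lem:relax}
Let $\gamma>0$ and $F\ge1$. Suppose that the solution of \eqref{eq:z} satisfies, on an interval $[\tau',\tau'']$,
\[
\av{|\hat z|^2}\le1/\gamma,\qquad\av{|\hat z|^2}-(\av{\hat y})^2\ge\gamma,\qquad\av{|\hat z|^3}\le F .
\]
Then, for $\eps$ small, $|\alpha_0|+|\alpha_1|\le CF$ on $[\tau'+\eta^{2/3},\tau'']$, where $C$ depends only on $\gamma,\sigma,\varphi$ and $a_0$.
\end{lem}

\begin{proof}
By \eqref{eq:apriori}, $\dot x=\alpha_0+\alpha_1\hat y+O(\hat y^2)$ and $\dot y=\hat x(\alpha_1+O(\hat y))$. Let $k_j=c\sigma_j^2/g$. Differentiating $m_0$ and $m_1$, we find
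\[
\frac{\eta^3}{k_0}\dot\alpha_0=-\alpha_0-\av{\hat y}\,\alpha_1+O(F),\qquad\frac\eta{k_1}\dot\alpha_1=-\av{\hat y}\,\alpha_0-\av{|\hat z|^2}\,\alpha_1+O(F).
\]
The matrix of this system is symmetric and uniformly negative definite. Hence $Z=\eta^2\alpha_0^2/k_0+\alpha_1^2/k_1$ satisfies $\eta\dot Z\le-Z/C+CF^2$. Since $Z(\tau')\le C\eta^{-2}$, we get $|\alpha_1|\le CF$ after a time $\eta^{2/3}/2$. The first equation then gives $|\alpha_0|\le CF$ after a further time $\eta^{2/3}/2$.
\end{proof}

The last lemma is a case of the Weierstrass division theorem, with uniform bounds.

\begin{lem}\label{lem:div}
Let $f$ be as in Lemma \ref{lem:mom}, and let $|r-r^*|\le\delta$ with $\delta$ small. On a disc around $0$ that depends only on $\sigma$ and $\varphi$, we have $f=GP+l_0+l_1s$, where $G$ is holomorphic, $|G|\le C$, and
\[
G(0)=f_2+O(\delta),\qquad l_0=-P_0G(0),\qquad l_1=-P_1G(0)-P_0G'(0).
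\]
\end{lem}

\begin{proof}
Let $\mathsf Tf=(f-f(0)-f'(0)s)/s^2$. Since $P_2=1+O(\delta)$ and the $P_k$ are bounded, $|\mathsf TP|\ge1/2$ on a fixed disc. The operator $\mathsf T$ is bounded on the bounded holomorphic functions of this disc. The equation $\mathsf T(f-GP)=0$ can be written as
\[
G=\frac{\mathsf Tf-\mathsf T\big((P_0+P_1s)G\big)}{\mathsf TP}.
\]
As $P_0,P_1=O(\delta)$, the right side is a contraction in $G$. Its fixed point satisfies $G=\mathsf Tf/\mathsf TP+O(\delta)$. Comparing the coefficients of degrees $0$ and $1$ gives $l_0$ and $l_1$.
\end{proof}

\end{document}
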